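# A short proof of the consistency of conditional quantile estimates under measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansmann and Kohler (2016) showed that local averaging estimates of conditional quantiles stay strongly consistent under arbitrary errors in the responses, provided the locally weighted absolute error vanishes almost surely. We prove this theorem, under the same assumptions, from a single counting inequality. The argument needs no splitting of the errors into large and small ones, no perturbed quantile levels and no prior result on the convergence of quantiles. The same inequality gives their rate of convergence in a few lines. For the kernel estimate we also remove a logarithmic factor from that rate.

*AMS classification:* Primary 62G05; secondary 62G20.

*Key words and phrases:* Conditional quantiles, local averaging, measurement errors, rate of convergence, strong consistency.

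## 1. Introduction

Consider an $\mathbb R^d\times\mathbb R$-valued random vector $(X,Y)$ with conditional distribution function $F(y,x)=\mathbf P\{Y\le y\mid X=x\}$, and a level $\alpha\in(0,1)$. The conditional $\alpha$-quantiles at $x$ form the compact interval $Q_{Y,\alpha}(x)$ with endpoints

$$q^{[low]}_{Y,\alpha}(x)=\min\{z: F(z,x)\ge\alpha\},\qquad q^{[up]}_{Y,\alpha}(x)=\sup\{z:F(z,x)\le\alpha\}.$$

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$. Let $W_{n,1}(x),\dots,W_{n,n}(x)$ be nonnegative weights with sum at most one, possibly depending on $X_1,\dots,X_n$. They define the local averaging estimate

$$F_n(y,x)=\sum_{i=1}^n W_{n,i}(x)\,I_{\{Y_i\le y\}}.$$

Suppose that only perturbed responses $\bar Y_{1,n},\dots,\bar Y_{n,n}$ are observed. Using them as if they were exact gives the quantile estimate

$$\hat q_{\bar Y,n,\alpha}(x)=\min\Big\{z\in\mathbb R:\ \sum_{i=1}^n W_{n,i}(x)\,I_{\{\bar Y_{i,n}\le z\}}\ge\alpha\Big\},\tag{1}$$

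where $\min\emptyset=\infty$. The $\bar Y_{i,n}$ are arbitrary real random variables, and the errors enter the assumptions only through

$$\eta_n(x)=\sum_{i=1}^n W_{n,i}(x)\,|Y_i-\bar Y_{i,n}|.$$

For exact data, estimates of type (1) go back to Stone (1977). Errors that are merely small on average were studied by Bott, Devroye and Kohler (2013) for distributions, by Hansmann and Kohler (2017) for unconditional quantiles, and by Hansmann et al. (2022) for conditional distribution functions. The main theorem of Hansmann and Kohler (2016) says that (1) is strongly consistent whenever $F_n$ is pointwise strongly consistent and $\eta_n(x)\to0$ almost surely.

Their proof fixes a threshold $\epsilon$ and bounds the weight $\delta_n$ of the errors above it by Markov's inequality. It encloses (1), up to $\epsilon$, between two quantile estimates from the exact data at the random levels $\alpha\pm\delta_n$. It then needs a separate consistency result for estimates with random levels, and finally lets $\epsilon\to0$.

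Another proof can be assembled from standard results. After normalizing the weights, a Slutsky argument gives weak convergence of the weighted distribution of the perturbed data. One then uses the behaviour of quantiles under weak convergence (cf. Theorem 2.7 and Lemma 21.2 in van der Vaart (1998), and Lemma 5.5 in Schärer and Trutschnig (2026) for non-unique quantiles). Written out, this route again consists of a threshold argument and a separate inversion argument.

In this paper one observation replaces both parts. If the estimate lies to the right of a point $b$ with $F_n(b,x)>\alpha$, then the errors have carried weight at least $F_n(b,x)-\alpha$ across the whole distance between $b$ and the estimate. Hence

$$\big(\hat q_{\bar Y,n,\alpha}(x)-b\big)\cdot\big(F_n(b,x)-\alpha\big)\le\eta_n(x).\tag{2}$$

Apart from the estimate, the only random quantities in (2) are the two that are assumed to converge. Consistency therefore follows by letting $n\to\infty$ in (2) and in its mirror image.

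Bounding a quantile by a transport cost is a known idea. For example, the supremum of the $\alpha$-quantiles over a Wasserstein-1 ball of radius $\eta>0$ around a distribution function $G$ is the solution $l$ of $\int_\alpha^1(l-G^{-1}(t))_+\,dt=\eta$ (cf. Liu et al. (2022) and Section 4.2 in Han and Liu (2024)). For weights with sum one, (2) corresponds to bounding this integral from below by a rectangle. A related bound for normal quantiles is Proposition 5.1 in Dedecker, Merlevède and Rio (2022). We use none of these results. Our contribution is to show that the crude bound (2), which follows by counting, suffices for both the consistency theorem and the rate theorem of Hansmann and Kohler (2016).

As for notation, $I_A$ is the indicator of $A$, $dist(z,A)=\inf_{a\in A}|z-a|$, and $\to^{\mathbf P}$ denotes convergence in probability. For nonnegative random variables, $U_n=O_{\mathbf P}(V_n)$ means $\lim_{c\to\infty}\limsup_{n\to\infty}\mathbf P\{U_n>cV_n\}=0$. The closed Euclidean ball with centre $x$ and radius $h$ is $S_{x,h}$.

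Section 2 states the results, and Section 3 contains the proofs.

## 2. Main results

The setting of Section 1 is assumed throughout.

### 2.1. Consistency

We begin with Theorem 1 of Hansmann and Kohler (2016).

**Theorem 1.** *Assume that for every $y\in\mathbb R$*

$$F_n(y,x)\to F(y,x)\quad a.s.\ \text{ for }\mathbf P_X\text{-almost every }x,\tag{3}$$

*and that*

$$\eta_n(x)\to0\quad a.s.\ \text{ for }\mathbf P_X\text{-almost every }x.\tag{A1}$$

*Then*

$$dist\big(\hat q_{\bar Y,n,\alpha}(x),Q_{Y,\alpha}(x)\big)\to0\quad a.s.\ \text{ for }\mathbf P_X\text{-almost every }x.$$

**Remark 1.** The exceptional set of points $x$ in (3) may depend on $y$, so in general one cannot substitute a function of $x$ for $y$. The original proof substitutes $y=q^{[low]}_{Y,\alpha}(x)-\epsilon$, which requires a small additional argument. We use (3) only for rational $y$, and the issue does not arise. As a by-product, our exceptional sets do not depend on $\alpha$.

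### 2.2. Rate of convergence

The quantitative counterpart is Theorem 3 of Hansmann and Kohler (2016).

**Theorem 2.** *Let $r_n>0$ be deterministic with $r_n\to0$. Assume that for $\mathbf P_X$-almost every $x$:*

*(i) $F(\cdot,x)$ has a positive derivative at $q^{[low]}_{Y,\alpha}(x)$;*

*(ii) $\eta_n(x)\to^{\mathbf P}0$;*

*(iii) for some $\gamma(x)>0$,*

$$\Delta_n(x):=\sup_{|y-q^{[low]}_{Y,\alpha}(x)|\le\gamma(x)}|F_n(y,x)-F(y,x)|=O_{\mathbf P}(r_n).$$

*Then for $\mathbf P_X$-almost every $x$*

$$\big|\hat q_{\bar Y,n,\alpha}(x)-q^{[low]}_{Y,\alpha}(x)\big|=O_{\mathbf P}\big(r_n+\sqrt{\eta_n(x)}\big).$$

We apply this to the naive kernel weights with bandwidth $h_n>0$,

$$W_{n,i}(x)=\frac{I_{\{X_i\in S_{x,h_n}\}}}{\sum_{j=1}^n I_{\{X_j\in S_{x,h_n}\}}}\qquad(0/0=0).\tag{4}$$

**Corollary 1.** *Use the weights (4) with $h_n\to0$ and $nh_n^d\to\infty$, and let $0<p\le1$. Assume that for $\mathbf P_X$-almost every $x$ conditions (i) and (ii) hold and that there are finite $C(x),\kappa_1(x),\kappa_2(x)>0$ with*

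$$|F(y,x)-F(y,z)|\le C(x)\,\|x-z\|^p\tag{5}$$

*whenever $|y-q^{[low]}_{Y,\alpha}(x)|\le\kappa_1(x)$ and $\|x-z\|\le\kappa_2(x)$. Then for $\mathbf P_X$-almost every $x$*

$$\big|\hat q_{\bar Y,n,\alpha}(x)-q^{[low]}_{Y,\alpha}(x)\big|=O_{\mathbf P}\Big(\frac1{\sqrt{nh_n^d}}+h_n^p+\sqrt{\eta_n(x)}\Big).$$

*For $h_n=n^{-1/(2p+d)}$ the rate is $n^{-p/(2p+d)}+\sqrt{\eta_n(x)}$.*

**Remark 2.** Corollary 2 in Hansmann and Kohler (2016) requires $nh_n^d/\log n\to\infty$ and has an extra factor $\sqrt{\log n}$ in the first term. The gain comes from replacing their covering argument by the standard device of conditioning on which covariates fall into the ball.

## 3. Proofs

Once $x$ is fixed we drop it from the notation, and we abbreviate $\hat q_{\bar Y,n,\alpha}(x)$ by $\hat q_n$. Both theorems rest on the following lemma, which holds for every realization of the data.

**Lemma 1.** *If $a,b\in\mathbb R$ satisfy $F_n(a)<\alpha<F_n(b)$, then*

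$$a-\frac{\eta_n}{\alpha-F_n(a)}\ \le\ \hat q_n\ \le\ b+\frac{\eta_n}{F_n(b)-\alpha}.$$

**Proof.** Write $w(\cdot)$ for the sum of $W_{n,i}$ over the indices $i$ that satisfy the condition in brackets. The total weight is at least $F_n(b)>\alpha$. So by (1), $\hat q_n$ is finite and

$$w(\bar Y_{i,n}<\hat q_n)\le\alpha\le w(\bar Y_{i,n}\le\hat q_n).$$

The upper bound is trivial unless $\hat q_n>b$. In that case it follows from

$$\eta_n\ \ge\ (\hat q_n-b)\cdot w(Y_i\le b,\ \bar Y_{i,n}\ge\hat q_n)\ \ge\ (\hat q_n-b)\cdot(F_n(b)-\alpha).$$

The lower bound is trivial unless $\hat q_n<a$. In that case it follows from

$$\eta_n\ \ge\ (a-\hat q_n)\cdot w(\bar Y_{i,n}\le\hat q_n,\ Y_i>a)\ \ge\ (a-\hat q_n)\cdot(\alpha-F_n(a)).\qquad\square$$

### 3.1. Proof of Theorem 1

Since $\mathbb Q$ is countable, for $\mathbf P_X$-almost every $x$ there is an event of probability one on which $\eta_n\to0$ and $F_n(y)\to F(y)$ for all $y\in\mathbb Q$. Fix such an $x$ and an outcome in this event.

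Take rationals $a<q^{[low]}_{Y,\alpha}$ and $b>q^{[up]}_{Y,\alpha}$. Then $F(a)<\alpha<F(b)$, so Lemma 1 applies for all large $n$ and both fractions in it tend to zero. Hence

$$a\le\liminf_{n\to\infty}\hat q_n\le\limsup_{n\to\infty}\hat q_n\le b.$$

Letting $a\uparrow q^{[low]}_{Y,\alpha}$ and $b\downarrow q^{[up]}_{Y,\alpha}$ proves the theorem. $\square$

### 3.2. Proof of Theorem 2

Fix $x$ satisfying (i)–(iii) and write $q=q^{[low]}_{Y,\alpha}$. By (i), $F(q)=\alpha$, and there are $c>0$ and $\zeta\in(0,\gamma]$ such that

$$F(q-t)\le\alpha-ct\quad\text{and}\quad F(q+t)\ge\alpha+ct\qquad(0\le t\le\zeta).$$

Put $s_n=r_n+\sqrt{\eta_n}>0$ and $t_n=(\Delta_n+s_n)/c$. By (ii) and (iii), the event $\{t_n\le\zeta\}$ has probability tending to one. Because $ct_n-\Delta_n=s_n$, on this event

$$F_n(q-t_n)\le\alpha-s_n\quad\text{and}\quad F_n(q+t_n)\ge\alpha+s_n.$$

Lemma 1 with $a=q-t_n$ and $b=q+t_n$, together with $\eta_n\le s_n^2$, then gives

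$$|\hat q_n-q|\ \le\ t_n+\frac{\eta_n}{s_n}\ \le\ \frac{\Delta_n}{c}+\Big(1+\frac1c\Big)s_n.$$

By (iii) the right-hand side is $O_{\mathbf P}(s_n)$. $\square$

### 3.3. Proof of Corollary 1

Only condition (iii), which concerns the exact data, has to be checked. We use two published facts.

(a) For every distribution $\mathbf P_X$ on $\mathbb R^d$ and every positive sequence $h_n\to0$, we have $\limsup_{n}h_n^d/\mathbf P_X(S_{x,h_n})<\infty$ for $\mathbf P_X$-almost every $x$ (Lemma 24.6 in Györfi et al. (2002)).

(b) The empirical distribution function $\hat G_m$ of $m\ge1$ independent observations from any distribution function $G$ satisfies $\mathbf P\{\sup_y|\hat G_m(y)-G(y)|>u/\sqrt m\}\le2e^{-2u^2}$ for all $u>0$. This is the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990).

Fix $x$ for which (a) and (5) hold, and put $\mu_n=\mathbf P_X(S_{x,h_n})$. By (a) there is $c>0$ with $n\mu_n\ge c\,nh_n^d$ for all large $n$, so $n\mu_n\to\infty$. The size of $J_n=\{i\le n:X_i\in S_{x,h_n}\}$ is binomial with mean $n\mu_n$, and Chebyshev's inequality gives $\mathbf P\{|J_n|<n\mu_n/2\}\le4/(n\mu_n)$.

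Conditionally on any nonempty value of $J_n$, the $Y_i$ with $i\in J_n$ are independent with distribution function

$$G_n(y)=\frac1{\mu_n}\int_{S_{x,h_n}}F(y,z)\,\mathbf P_X(dz),$$

and $F_n(\cdot,x)$ is their empirical distribution function. Therefore (b) yields

$$\mathbf P\Big\{\sup_y|F_n(y,x)-G_n(y)|>u\sqrt{\tfrac{2}{n\mu_n}}\Big\}\le2e^{-2u^2}+\frac4{n\mu_n}.$$

The supremum is thus $O_{\mathbf P}((nh_n^d)^{-1/2})$. As soon as $h_n\le\kappa_2(x)$, (5) gives $|G_n(y)-F(y,x)|\le C(x)h_n^p$ for $|y-q^{[low]}_{Y,\alpha}(x)|\le\kappa_1(x)$. So (iii) holds with $\gamma(x)=\kappa_1(x)$ and $r_n=(nh_n^d)^{-1/2}+h_n^p$, and Theorem 2 applies. $\square$

## References

[1] Bott, A.-K., Devroye, L. and Kohler, M. (2013). Estimation of a distribution from data with small measurement errors. *Electronic Journal of Statistics*, **7**, pp. 2457-2476.

[2] Dedecker, J., Merlevède, F. and Rio, E. (2022). Quadratic transportation cost in the conditional central limit theorem for dependent sequences. arXiv:2212.04287.

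[3] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[4] Han, X. and Liu, P. (2024). Robust Lambda-quantiles and extremal distributions. arXiv:2406.13539.

[5] Hansmann, M., Horn, B. M., Kohler, M. and Ulbrich, S. (2022). Estimation of conditional distribution functions from data with additional errors applied to shape optimization. *Metrika*, **85**, pp. 323-343.

[6] Hansmann, M. and Kohler, M. (2016). Estimation of conditional quantiles from data with additional measurement errors. Preprint, Technische Universität Darmstadt.

[7] Hansmann, M. and Kohler, M. (2017). Estimation of quantiles from data with additional measurement errors. *Statistica Sinica*, **27**, pp. 1661-1673.

[8] Liu, F., Mao, T., Wang, R. and Wei, L. (2022). Inf-convolution, optimal allocations, and model uncertainty for tail risk measures. *Mathematics of Operations Research*, **47**, pp. 2494-2519.

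[9] Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability*, **18**, pp. 1269-1283.

[10] Schärer, K. and Trutschnig, W. (2026). Estimating conditional distributions via Sklar's theorem and empirical checkerboard approximations, with consequences to nonparametric regression. arXiv:2602.01144.

[11] Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, **5**, pp. 595-620.

[12] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.
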